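# WHICH TRUNCATED SOFTMAX CAN BE LEARNED? ORACLE CONFORMAL SETS FOR FIXED TOP-k AND A CONDITIONAL BARRIER FOR THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal prediction (CP) recovers oracle prediction sets under a sparsity prior once an accurate classifier is available. We ask whether that classifier can be trained efficiently. Labels follow a known truncation of a softmax with linear logits and no ties. Features and parameters have bounded bit length, and the input distribution is otherwise arbitrary. The answer depends on the truncation rule. (i) For top-$k$ truncation with any fixed $k$, oracle size and average conditional coverage are attained to accuracy $\varepsilon$ in time polynomial in the dimension, the number of classes, the bit length and $1/\varepsilon$. The exponent grows exponentially with $k$. (ii) Under a precision condition, the algorithm learns every link of fixed sparsity in which raising one logit never raises another label's probability. (iii) If local pseudorandom generators with polynomial stretch exist, oracle recovery at small miscoverage is impossible in polynomial time for nucleus truncation and for truncation at a threshold $\lambda<1/2$. For the threshold rule, the best polynomial-time ratio of set size to support size tends to exactly $\lceil 1/\lambda\rceil-1$ as the miscoverage tends to zero.

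## 1 INTRODUCTION

A classifier used for consequential decisions should report which labels remain plausible. Conformal prediction does so with a finite-sample coverage guarantee, whatever the quality of the classifier (Vovk et al., 2005). The size of the reported set does depend on that quality.

In problems with many classes, only a few labels are possible for a given input. *Truncated Conformal Prediction* (Anonymous; henceforth TCP) encodes this prior by deleting softmax probabilities below a level $\lambda$ and renormalizing. Its Theorem 7 states that the oracle set is then recovered, provided that the first-stage estimator is consistent and separates possible from impossible labels.

That theorem leaves open how to obtain the estimator. The difficulty is already present when the truth is exactly a truncated linear softmax. Its likelihood is discontinuous, and an ordinary softmax fit is misspecified. Without a margin assumption, an exponentially small parameter error can change the support on most inputs. We therefore ask:

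*For which sparsity priors can oracle prediction sets be learned in polynomial time?*

We answer this for three standard truncation rules, assuming a well-specified linear model of bounded bit length without ties.

**First**, top-$k$ truncation is learnable in polynomial time for every fixed $k$, under any input distribution (Corollary 7). We know of no earlier guarantee of this kind even for $k=2$. It follows from a general theorem on sparse links whose labels are *substitutes* (Theorem 4), which assumes neither continuity nor a convex loss. The exponent is $O(8^k)$, so the algorithm establishes tractability and is not a practical method.

**Second**, the threshold rule of TCP and the nucleus rule are intractable under a standard pseudorandomness assumption (Theorem 9). This holds even when at most two labels are possible at each input and polynomially many examples suffice statistically. The obstruction comes from the deleted labels, which act on the support through the softmax denominator.

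**Finally**, the barrier for thresholds is sharp at small miscoverage. Sets of expected size at most $\lceil1/\lambda\rceil-1+\varepsilon$ can be learned efficiently (Theorem 10). Under the same assumption, no better ratio to the true support size is possible in that limit.

## 2 RELATED WORK

The oracle targets of set-valued classification come from LAC (Sadinle et al., 2019) and APS (Romano et al., 2020). RAPS (Angelopoulos et al., 2021) and TCP suppress the softmax tail after training. Text generation uses the same operations as top-$k$, nucleus and $\epsilon$-sampling (Fan et al., 2018; Holtzman et al., 2020; Hewitt et al., 2022). Zucchet et al. (2026) study which sparse distributions a softmax layer can represent. Our subject is the cost of learning them.

Efficient learners for generalized linear models typically assume a Lipschitz link and bounded norms (Kakade et al., 2011; Agarwal et al., 2014). Margin-free guarantees are known for binary halfspaces with noise (Blum et al., 1998; Dunagan & Vempala, 2008; Diakonikolas et al., 2021). We borrow from that literature the idea of rescaling examples and localizing the parameter with noisy cuts. The guarantees do not extend to multiclass noise in general: three classes already give superpolynomial statistical-query lower bounds (Diakonikolas et al., 2025).

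The substitutes condition comes from economics, where Berry et al. (2013) use it to invert demand systems. Lemma 13 is a coupling form of that monotonicity argument. Our new ingredient is a hierarchy of tests, built from a spanning tree of the predicted support, that turns the condition into an algorithm.

The lower bound adapts the encoding of local pseudorandom generators by Daniely & Vardi (2021). The inequality behind Theorem 10 is the averaging relaxation used in top-$k$ SVMs (Lapin et al., 2015).

## 3 SPARSE LINKS AND CONFORMAL PREDICTION

**Notations.** Labels lie in $[K]=\{1,\dots,K\}$, and $\pi(x)\in\Delta^{K-1}$ is the law of $Y$ given $X=x$. Known features $\phi(x,y)\in\mathbb R^d$ give logits $z_\theta(x)_y=\langle\theta,\phi(x,y)\rangle$. This includes a linear softmax layer on a fixed representation. A *link* is a known measurable map $F:\mathbb R^K\to\Delta^{K-1}$. Write
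$$\pi_\theta(x)=F(z_\theta(x)),\qquad \operatorname{err}(\theta)=\mathbb E_X\operatorname{TV}(\pi_\theta(X),\pi(X)).$$
All norms are Euclidean.

**Definition 1** (Sparse and Truncated Links). *A link is $s$-sparse if each $F(z)$ has at most $s$ nonzero entries. A truncated link keeps some softmax probabilities and renormalizes them:*

- *the top-$k$ rule keeps the $k$ largest;*
- *the threshold rule keeps those above $\lambda$, or the largest if there are none;*
- *the nucleus rule keeps the shortest initial segment, in decreasing order, of mass at least $p$.*

*Ties are broken by label index.*

In the absence of ties, the threshold rule is the operator of TCP. It is $M_\lambda$-sparse, where $M_\lambda=\lceil1/\lambda\rceil-1$.

**Definition 2** (Substitutes). *A link has the substitutes property if $F(z+t\mathbf 1)=F(z)$ for all $t$, and increasing one coordinate $z_j$ never increases $F_i(z)$ for $i\ne j$.*

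The top-$k$ rule has this property. Raising a retained logit increases the normalizer. A label that enters the retained set replaces one of no greater weight, so the normalizer again cannot decrease.

Every additive random utility link also has the property. These links are $F_i(z)=\mathbb P(i=\arg\max_j(z_j+\xi_j))$, for an arbitrary noise vector $\xi$ and a fixed tie-breaking order.

**Definition 3** ($b$-bit Model). *The data follow the $b$-bit model of $F$ if $\pi=\pi_{\theta^*}$, the features are integer vectors, $\theta^*\in2^{-b}\mathbb Z^d$, all these entries have magnitude at most $2^b$, and the $K$ true logits are almost surely distinct.*

Margins in this model can be exponentially small in $b$.

**Conformal Prediction.** Given an estimate $\hat\pi$, sort the labels by decreasing probability. The randomized APS score is
$$V(x,y,U)=\sum_{j\text{ before }y}\hat\pi_j(x)+U\hat\pi_y(x),\qquad U\sim\operatorname{Unif}[0,1].$$
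Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of $m$ independent calibration scores, or $1$ if that index exceeds $m$. The prediction set is $\mathcal C(x)=\{y:V(x,y,U)\le\hat q\}$. It has marginal coverage at least $1-\alpha$ for every data distribution (Romano et al., 2020).

For a probability vector $P$, define
$$L_P(t)=\min\Big\{\sum_yc_y:\ c\in[0,1]^K,\ \sum_yc_yP_y\ge t\Big\}.$$
The *oracle size* $L^*(x)=L_{\pi(x)}(1-\alpha)$ is the least expected size of a set with conditional coverage $1-\alpha$. It is at most $|\operatorname{supp}\pi(x)|$.

## 4 LEARNING TRUNCATED MODELS AND THEORETICAL GUARANTEES

Section 4.1 describes the learner and its guarantee. Section 4.2 deduces oracle recovery. Section 4.3 gives the computational barrier, and Section 4.4 illustrates the two mechanisms.

### 4.1 SPANNING-TREE FRAMEWORK

The learner maintains an ellipsoid $\{\theta_0+A\xi:\|\xi\|\le1\}$ of candidate parameters. For an input $x$, put
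$$u_y=A^\top\phi(x,y),\qquad D(i,j)=\|u_i-u_j\|.$$
Thus $D(i,j)$ measures the remaining uncertainty about the difference of two logits. These distances can have very different scales at a single input, and we test the scales separately.

**Parameters.** Given $s\le K$, $B\ge1$ and $\varepsilon\in(0,1/2)$, set
$$T=\lceil8d(2dB+\log(1/\varepsilon))\rceil,\qquad Q=8sTK^2d^2/\varepsilon,\qquad R=2304\,sdQ,$$
$$t_\ell=R^{-8^{s-\ell}}\quad(0\le\ell\le s),\qquad \tau_\ell=\frac{t_\ell^7}{16s},\qquad \eta=t_0. \tag{1}$$

**Test Vectors.** Fix a query parameter $\theta'$ and let $S=\operatorname{supp}\pi_{\theta'}(x)$. Take a minimum spanning tree of $S$ under $D$. List its edge lengths as $e_1\ge\dots\ge e_{|S|-1}$, and put $e_\ell=0$ for $\ell\ge|S|$.

At level $\ell\in[s]$, delete the first $\ell-1$ edges, or all edges if there are fewer. Choose an anchor in each remaining component. Assign each label $y\in[K]$ to its nearest member of $S$, with members of $S$ assigned to themselves. Let $o(y)$ be the anchor of that member's component. Define
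$$v_\ell(x,y)=\frac{u_y-u_{o(y)}}{\max\{D(y,o(y)),H_\ell\}},\qquad H_\ell=\frac{s\,e_\ell}{t_\ell^4}, \tag{2}$$
with $0/0=0$. All choices follow fixed rules, and $\|v_\ell\|\le1$.

---

**Algorithm 1** Spanning-Tree Ellipsoid Learner

Start from the ball of radius $2^B$ about the origin. Repeat the following at most $T$ times.

1. Draw $\xi'$ uniformly from $[-h,h]^d$, where $h=1/(8d^{3/2})$. Set $\theta'=\theta_0+A\xi'$.
2. Draw $n=\lceil\eta^{-3}\rceil$ fresh examples. For each $\ell\in[s]$, compute
$$\hat g_\ell=\frac1n\sum_{a=1}^n\Big[\sum_y\pi_{\theta'}(X_a)_y\,v_\ell(X_a,y)-v_\ell(X_a,Y_a)\Big].$$
3. If $\|\hat g_\ell\|\le\tau_\ell$ for every $\ell$, return $\hat\theta=\theta'$.
4. Otherwise take the **smallest** $\ell$ that fails, and put $\nu=\hat g_\ell/\|\hat g_\ell\|$. Replace the ellipsoid by the smallest one containing $\{\theta_0+A\xi:\|\xi\|\le1,\ \langle\nu,\xi\rangle\le1/(4d)\}$.

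If no round returns, output $\hat\theta=0$.

---

**Theorem 4** (Learning Sparse Substitutes Links). *Let $F$ be an $s$-sparse link with the substitutes property. Suppose that the initial ball contains a ball $\Theta_0$ of radius $2^{-B}$ on which $\operatorname{err}(\theta)\le\eta$, with $\eta$ as in (1). Then Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(\hat\theta)\le4\varepsilon.$$
*It uses $(dKB/\varepsilon)^{O(8^s)}$ examples, arithmetic operations and evaluations of $F$ and $\phi$.*

The hypothesis on $\Theta_0$ is a precision condition: about $2B$ bits per coordinate describe an accurate parameter. Taking $s=K$ covers every known random utility link with a fixed number of classes.

**Remark 5.** For the top-$k$ rule, polynomially many bits of working precision suffice. Supports and spanning trees require only rational comparisons. The vectors $\hat g_\ell$ are needed only to accuracy of order $\eta$, and $\xi'$ may be drawn from a fine grid. Ellipsoids are rounded in the standard way (Grötschel et al., 1988, Chapter 3).

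### 4.2 SIZE AND COVERAGE GUARANTEE

A standard plug-in argument converts estimation error into guarantees for sets.

**Proposition 6** (Calibration). *Suppose that $\mathbb E\operatorname{err}(\hat\theta)\le\varepsilon'$. Calibrate $\pi_{\hat\theta}$ on $m$ fresh examples. Then*
$$\mathbb E\big|\mathbb P(Y\in\mathcal C(X)\mid X,\hat\theta,\hat q)-(1-\alpha)\big|\le2\varepsilon'+\frac4{\sqrt m},$$
$$\mathbb E|\mathcal C(X)|\le\mathbb EL^*(X)+\frac K\alpha\Big(2\varepsilon'+\frac4{\sqrt m}\Big).$$

**Corollary 7** (Oracle Recovery for Top-$k$). *Fix $k$. There is a conformal procedure with running time polynomial in $d,K,b,1/\alpha,1/\varepsilon$ and coverage at least $1-\alpha$ under every distribution. Under every $b$-bit top-$k$ model, its expected size is at most $\mathbb EL^*(X)+\varepsilon$, and its mean absolute conditional coverage error is at most $\varepsilon$.*

### 4.3 IMPACT OF THE TRUNCATION RULE ON SIZE

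All $b$-bit models are statistically easy. They have $2^{O(db)}$ possible parameters, so exhaustive maximum likelihood has expected error $O(\sqrt{db/n})$ by the usual finite-class bound (Zhang, 2006). Proposition 6 then gives oracle recovery from polynomially many examples.

Our computational lower bound uses the assumption adopted by Daniely & Vardi (2021), based on the generator of Goldreich (2000).

**Assumption 8** (Local Pseudorandom Generators). *For every $c>1$ there are an integer $w$ and a predicate $G:\{0,1\}^w\to\{0,1\}$ with the following property. Draw a uniform seed $\zeta\in\{0,1\}^N$ and $N^c$ independent uniform $w$-tuples $I_a$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes $(I_a,G(\zeta_{I_a}))_a$ from the same tuples paired with independent fair bits, with advantage above $1/3$ for all large $N$.*

Fix a link and $\alpha$. A procedure *achieves ratio $\rho$* if it runs in time polynomial in $d,K,b$ and, in every $b$-bit model of that link,
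$$\mathbb P(Y\in\mathcal C(X))\ge1-\alpha,\qquad \mathbb E|\mathcal C(X)|\le\rho\,\mathbb E|\operatorname{supp}\pi(X)|.$$
The procedure may use any model or score, and need not be conformal. Polynomial-time oracle recovery would achieve every ratio $\rho>1$.

**Theorem 9** (Computational Barrier). *Suppose that Assumption 8 holds. Consider either*

- *the threshold rule, with an integer $2\le M\le M_\lambda$ and $\mu=1/(M+1)$; or*
- *the nucleus rule with $p\in(0,1)$, any integer $M\ge2$, and $\mu=(1-p)/(M+1)$.*

*For every $\beta\in\{1/2,1/4,1/8,\dots\}$, no procedure achieves a ratio*
$$\rho<\frac{M-\alpha/(\beta\mu)}{1+\beta(M-1)}. \tag{3}$$
*The hard instances are linear softmax layers on binary inputs, with at most $M$ possible labels. For the threshold rule, their untruncated softmax puts every possible label above $\lambda$ and every impossible label below $\lambda$.*

Taking $M=2$ and $\beta=1/2$ rules out oracle recovery for every $\lambda<1/2$ and $\alpha<1/12$. For $\lambda=0.03$ and $\alpha=0.1$, values used in TCP, taking $M=33$ and $\beta=1/4$ rules out ratio $2$.

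As $\alpha\to0$, a choice of $\beta$ of order $\sqrt\alpha$ makes the right side of (3) tend to $M$. The best ratio for the nucleus rule therefore diverges. For the threshold rule there is a matching upper bound.

**Theorem 10** (Matching Upper Bound). *For the threshold rule, there is a conformal procedure with running time polynomial in $d,K,b,1/\alpha,1/\varepsilon$ whose expected size is at most $M_\lambda+\varepsilon$ in every $b$-bit model. Hence, under Assumption 8 and for $\lambda<1/2$, the infimum of achievable ratios tends to $M_\lambda$ as $\alpha\to0$.*

### 4.4 COMPARISON OF EXAMPLES

**Example 11** (A Deleted Label Changes the Support). Take $\lambda=0.4$. Softmax weights $(5,4,0.1)$ give the truncated law $(5/9,4/9,0)$, while weights $(5,4,2)$ give $(1,0,0)$. Label 3 is never observed, but raising its logit raises the probability of label 1. The top-2 rule returns $(5/9,4/9,0)$ in both cases.

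**Example 12** (Why Several Tests Are Used). Suppose that a top-2 model retains $\{1,2\}$ and the truth retains $\{1,3\}$, with matching probabilities. Let $D(1,2)=1$ and $D(2,3)=2^{-b}$. The ordinary feature residual has mean of order $2^{-b}$ and noise of order one. At level 2, labels 1 and 2 are separate anchors, and $v_2(x,3)$ is a unit vector, so the error becomes visible. That test can be misled if label 3 has instead replaced label 1. Level 1 checks that such long exchanges are rare.

## 5 CONCLUSION

The number of possible labels does not determine whether a sparsity prior can be learned efficiently. The top-2 rule and the threshold rule at $0.4$ both allow at most two labels. In well-specified linear models, the first admits polynomial-time oracle recovery. Under Assumption 8, the second does not when $\alpha<1/12$.

The lower bound is a worst-case statement and is compatible with the empirical gains reported in TCP. Our upper bound requires a known link and fixed sparsity. We do not know whether top-$k$ models can be learned in time polynomial in $k$ as well.

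# Appendix

## A THEORETICAL JUSTIFICATIONS

Appendix A.1 analyzes Algorithm 1, and Appendix A.2 proves oracle recovery. Appendices A.3 and A.4 prove the lower bound and the matching upper bound.

### A.1 PROOF OF THEOREM 4

The proof uses two lemmas. The first shows that probability moves only toward labels whose logits have increased more.

**Lemma 13** (Monotone Coupling). *Let $F$ have the substitutes property, and put $\Delta=z'-z^\circ$. There is a coupling of $i\sim F(z')$ and $j\sim F(z^\circ)$ such that, almost surely, either $i=j$ or $\Delta_i>\Delta_j$.*

*Proof.* Up to a multiple of $\mathbf 1$, the vector $\Delta$ is a finite sum of terms $t\mathbf 1_U$, where $t>0$ and $U$ is an upper level set of $\Delta$. Add these terms to $z^\circ$ one at a time.

Consider a step from $z$ to $z+t\mathbf 1_U$. Raising the coordinates in $U$ one by one shows that no probability outside $U$ increases. By shift invariance, the step is equivalent to lowering the coordinates outside $U$. Hence no probability inside $U$ decreases.

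A maximal coupling for this step therefore either keeps the label or moves it from outside $U$ into $U$. Every such move strictly increases $\Delta$. Composing the couplings proves the lemma. ∎

Fix a round of the algorithm and a parameter $\theta^\circ=\theta_0+A\xi^\circ\in\Theta_0$ in the current ellipsoid. Put $\delta=\xi'-\xi^\circ$. Since $\|\xi'\|\le1/(8d)$, we have $\|\delta\|\le2$. The logit changes are $\Delta_y=\langle u_y,\delta\rangle$. Define
$$\gamma(x)=\min_{i,j:\,D(i,j)>0}\frac{|\Delta_i-\Delta_j|}{D(i,j)},$$
with the empty minimum equal to $\infty$. Call the round *regular* if, for every $\ell\in[s]$:

- **(R1)** $\mathbb P_X(\gamma(X)\le\kappa)\le Q\kappa$ for $\kappa\in\{t_\ell^2,4t_\ell^4\}$.
- **(R2)** $\hat g_\ell$ is within $\eta$ of its expectation over the fresh examples.

Holding $\theta'$ and $\theta^\circ$ fixed, draw $X$ and then draw $(i,j)$ from Lemma 13. Define
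$$f_0=0,\qquad f_\ell=\mathbb P\big(i\ne j,\ D(i,j)\ge e_\ell/2\big).$$
Since $e_s=0$,
$$f_s=\mathbb P(i\ne j)\ge\mathbb E_X\operatorname{TV}(\pi_{\theta'}(X),\pi_{\theta^\circ}(X)). \tag{4}$$

**Lemma 14** (One Level). *In a regular round, suppose that $f_{\ell-1}\le t_{\ell-1}$. Then:*

1. $\langle\hat g_\ell,\delta\rangle\ge-\tau_\ell/(8d)$.
2. *If $\|\hat g_\ell\|\le\tau_\ell$, then $f_\ell\le t_\ell$.*

*Proof.* Write $t=t_\ell$, $H=H_\ell$ and
$$J=\langle v_\ell(X,i)-v_\ell(X,j),\delta\rangle.$$
Note that $t_{\ell-1}=t^8$, that $\eta\le t^8$, and that $i\in S$. If $i=j$, then $J=0$. For $i\ne j$ there are three cases.

**Case 1: different anchors.** This requires $\ell\ge2$. Let $i'$ be the member of $S$ to which $j$ is assigned. The tree path from $i$ to $i'$ contains a deleted edge. Minimality of the tree gives $D(i,i')\ge e_{\ell-1}$. Since $i'$ is nearest to $j$,
$$e_{\ell-1}\le D(i,j)+D(j,i')\le2D(i,j).$$
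This case therefore has probability at most $f_{\ell-1}\le t^8$. We use the trivial bound $J\ge-4$.

In the remaining cases the labels share an anchor $o$. The path from $i$ to $o$ uses only undeleted edges, so $D(i,o)\le se_\ell=t^4H$. Lemma 13 gives $D(i,j)>0$ and $\Delta_i-\Delta_j\ge\gamma D(i,j)$.

**Case 2: a common anchor and $D(j,o)\le H$.** Here $H>0$, because $D(i,j)>0$. Both denominators in (2) equal $H$, so
$$J=\frac{\Delta_i-\Delta_j}{H}\ge\frac{\gamma D(i,j)}H\ge0.$$
If also $D(i,j)\ge e_\ell/2$, then $J\ge\gamma t^4/(2s)$.

**Case 3: a common anchor and $D(j,o)>H$.** Now $D(i,j)\ge D(j,o)-t^4H\ge D(j,o)/2$. For $H>0$,
$$J=\frac{\Delta_i-\Delta_j}{D(j,o)}+\langle u_i-u_o,\delta\rangle\Big(\frac1H-\frac1{D(j,o)}\Big)\ge\frac\gamma2-2t^4.$$
For $H=0$ we have $u_i=u_o$. The second term is then absent, and the same bound holds.

In Cases 2 and 3, $J$ can be negative only when $\gamma\le4t^4$, and it is always at least $-2t^4$. By (R1), these negative values contribute at least $-8Qt^8$ to $\mathbb EJ$.

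In the same two cases, $J\ge t^6/(2s)$ whenever $\gamma>t^2$ and $D(i,j)\ge e_\ell/2$. This event has probability at least $f_\ell-t^8-Qt^2\ge f_\ell-t/2$. Combining the three cases,
$$\mathbb EJ\ge\frac{t^6}{2s}\Big(f_\ell-\frac t2\Big)_+-(8Q+4)t^8.$$

Because $\operatorname{err}(\theta^\circ)\le\eta$ and $\|v_\ell\|\le1$, the expectation of $\hat g_\ell$ is within $2\eta$ of $\mathbb E[v_\ell(X,i)-v_\ell(X,j)]$. With (R2), this gives $|\langle\hat g_\ell,\delta\rangle-\mathbb EJ|\le6t^8$. Since $t\le1/R$,
$$(8Q+10)t^8\le\frac{18Qt^7}{R}=\frac{\tau_\ell}{8d}.$$
Therefore
$$\langle\hat g_\ell,\delta\rangle\ge\frac{t^6}{2s}\Big(f_\ell-\frac t2\Big)_+-\frac{\tau_\ell}{8d}.$$
This proves the first claim. If $f_\ell>t$, the right side exceeds $4\tau_\ell-\tau_\ell/8$. As $\|\delta\|\le2$, this forces $\|\hat g_\ell\|>\tau_\ell$, proving the second claim. ∎

*Proof of Theorem 4.* For the analysis, draw $\theta^\circ$ uniformly from $\Theta_0$, independently of the algorithm.

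**Regularity.** Every unit vector $u$ has a coordinate of magnitude at least $d^{-1/2}$. Conditioning on the other coordinates of $\xi'$ gives
$$\mathbb P_{\xi'}\big(|\langle u,\xi'-\xi^\circ\rangle|\le\kappa\big)\le\kappa\sqrt d/h=8d^2\kappa.$$
A union bound over pairs yields $\mathbb P_{X,\xi'}(\gamma(X)\le\kappa)\le4K^2d^2\kappa$. By Markov's inequality, each requirement in (R1) fails with probability at most $4K^2d^2/Q$. There are at most $2sT$ requirements, so their total failure probability is at most $\varepsilon$.

Each summand of $\hat g_\ell$ has norm at most $2$. By Chebyshev's inequality, (R2) fails somewhere with probability at most $4sT/(n\eta^2)\le\varepsilon$.

**A regular round.** Suppose that every test passes. Induction with Lemma 14(2) gives $f_s\le1/R$. By (4), the output satisfies $\operatorname{err}(\hat\theta)\le1/R+\eta\le\varepsilon$.

Otherwise, let $\ell$ be the first failed test. The same induction gives $f_{\ell-1}\le t_{\ell-1}$. Lemma 14(1) and $\|\hat g_\ell\|>\tau_\ell$ imply
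$$\langle\nu,\xi^\circ\rangle\le\langle\nu,\xi'\rangle+\frac1{8d}\le\frac1{4d}.$$
Thus $\theta^\circ$ remains in the next ellipsoid.

**Termination.** For $d\ge2$, the shallow-cut formula (Grötschel et al., 1988, Chapter 3) shows that each update multiplies the volume by
$$\frac{d+1/4}{d+1}\Big(\frac{d^2-1/16}{d^2-1}\Big)^{(d-1)/2}\le e^{-9/(32(d+1))}\le e^{-1/(8d)}.$$
For $d=1$ the factor is $5/8$, which obeys the same final bound. After $T$ updates, the volume is at most
$$4^{dB}e^{-T/(8d)}\operatorname{vol}(\Theta_0)\le\varepsilon\operatorname{vol}(\Theta_0).$$
The algorithm is independent of $\theta^\circ$. Hence the probability that it makes $T$ updates and still retains $\theta^\circ$ is at most $\varepsilon$.

Outside events of total probability $3\varepsilon$, the output therefore has error at most $\varepsilon$. Error never exceeds one, so its expectation is at most $4\varepsilon$. The resource bound follows from (1). ∎

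### A.2 PROOFS OF PROPOSITION 6 AND COROLLARY 7

*Proof of Proposition 6.* Condition on $\hat\theta$. Put $\hat\pi=\pi_{\hat\theta}$ and $a(x)=\operatorname{TV}(\hat\pi(x),\pi(x))$.

If $Y$ were drawn from $\hat\pi(x)$, its score would be uniform on $[0,1]$. The true conditional distribution function of the score is therefore within $a(x)$ of the uniform one. Let $E_m$ be the largest deviation of the empirical distribution function of the calibration scores from its mean. Then
$$|\hat q-(1-\alpha)|\le Z:=\operatorname{err}(\hat\theta)+E_m+2/m.$$
The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(E_m>t)\le2e^{-2mt^2}$ gives $\mathbb EZ\le\varepsilon'+4/\sqrt m$. The conditional coverage error at $x$ is at most $Z+a(x)$, which proves the first claim.

Suppose that $Z+a(x)<\alpha$. Then $\hat q<1$, and the expected size over $U$ is $L_{\hat\pi(x)}(\hat q)$. The mass of any fractional set differs by at most $a(x)$ under the two laws. Since $L_{\pi(x)}$ is convex, nondecreasing and bounded by $K$,
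$$L_{\hat\pi(x)}(\hat q)\le L_{\pi(x)}\big(1-\alpha+Z+a(x)\big)\le L^*(x)+\frac K\alpha\big(Z+a(x)\big).$$
If $Z+a(x)\ge\alpha$, the last expression is at least $K$ and still bounds the size. Taking expectations finishes the proof. ∎

*Proof of Corollary 7.* Distinct true logits differ by at least $2^{-b}$. If $\|\theta-\theta^*\|\le2^{-B}$, each logit changes by at most $\sqrt d\,2^{b-B}$. When this is below $2^{-b-1}$, the top-$k$ set is unchanged. On a fixed support, the total variation change of a softmax is at most the largest logit change. Hence $\operatorname{err}(\theta)\le\sqrt d\,2^{b-B}$.

Run Algorithm 1 with $s=\min(k,K)$ and accuracy $\varepsilon_1=\alpha\varepsilon/(16K)$. For fixed $k$, the quantity $1/\eta$ is polynomial in $d,K,B,1/\varepsilon_1$. The hypothesis of Theorem 4 therefore holds with $B=C_k(b+\log(2dK/\varepsilon_1))$, for a sufficiently large constant $C_k$. Apply Proposition 6 with $m=\lceil(8K/(\alpha\varepsilon))^2\rceil$. ∎

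### A.3 PROOF OF THEOREM 9

We first construct a group of deleted labels that switches the support. Weights below are exponentials of logits.

**Lemma 15** (Switch). *In either case of Theorem 9, there are weights $a_1>\dots>a_M>1$ and a finite group of tail weights below $1$ with the following properties.*

- *Including or omitting the group switches the truncated law between the point mass at label $1$ and $P=(a_y/W)_{y\le M}$, in one order or the other. Here $W=\sum_ya_y$.*
- *Every $P_y$ exceeds $\mu$.*
- *Both laws are unchanged by adding further labels of sufficiently small total weight.*

*Proof.* For the threshold rule, choose all $a_y$ so close to $1$ that $W<\min\{1/\lambda,M+1\}$. Without the tail, all $M$ probabilities exceed $\lambda$. Choose a total tail weight $t>0$ with
$$a_2/\lambda<W+t<a_1/\lambda,$$
and split it into weights below $1$. With this tail, only label $1$ exceeds $\lambda$.

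For the nucleus rule, take $a_1=3/2+(M-1)p/(1-p)$ and the other $a_y$ close to $1$. Then $a_1/W>p$ and $W<(M+1)/(1-p)$. Without the tail, only label $1$ is retained. Choose $t>0$ with
$$(W-a_M)/p<W+t<W/p,$$
again split into weights below $1$. With this tail, exactly $[M]$ is retained.

In both cases $P_y>1/W>\mu$. All inequalities are strict, so sufficiently light extra labels change neither support. ∎

*Proof of Theorem 9.* Suppose that a procedure achieves a ratio $\rho$ satisfying (3), in time $O((dKb)^{c_0})$. Take $w$ and $G$ from Assumption 8 with $c=c_0+2$. Write $\beta=2^{-r}$.

**The instance.** An input consists of $r$ independent $w$-tuples. List their indices as $x_1,\dots,x_{rw}$ and encode each by a one-hot vector. Call the input *wide* if $G$ equals $1$ on the seed bits of all $r$ tuples. This depends only on the pattern $(\zeta_{x_1},\dots,\zeta_{x_{rw}})$. We construct a model whose law is $P$ on wide inputs and the point mass at $1$ on other inputs.

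Give labels $1,\dots,M$ the constant logits $\log a_y$. For each pattern $\sigma\in\{0,1\}^{rw}$ at which the desired law requires the tail, introduce a separate copy of the tail group. A member of that copy with weight $a$ receives the logit
$$\log a-\Lambda\sum_{l=1}^{rw}\mathbb I\{\zeta_{x_l}\ne\sigma_l\}.$$
This is affine in the one-hot encoding, with coefficients depending on $\zeta$.

At most one group matches the input's pattern. Every other group has its weights multiplied by at most $e^{-\Lambda}$. For a large constant $\Lambda$, Lemma 15 gives exactly the desired law. It also gives the stated separation around $\lambda$.

Only finitely many logit values occur, and they do not depend on $N$. Since the inequalities are strict, the constants can be chosen dyadic and so that no two logits tie. Thus every seed gives a $b$-bit model with $K,b=O(1)$ and $d=O(N)$. For large $N$, the procedure uses at most $N^{c_0+1}$ examples.

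**The distinguisher.** Split the challenge into blocks of $r$ tuples. For each block, let $I=1$ if all its challenge bits equal $1$, and let $I=0$ otherwise. Draw $Y\sim P$ if $I=1$, and set $Y=1$ otherwise. This can be simulated with exponentially small error and does not require the seed.

Train the procedure on these examples. On a fresh block, compute
$$V=|\mathcal C(X)\cap[M]|+\frac{\mathbb I\{Y\notin\mathcal C(X)\}-\alpha}{\beta\mu}-\rho\big(1+(M-1)I\big).$$

For a pseudorandom challenge, condition on the seed. The examples are independent draws from the model above, and $1+(M-1)I$ is the support size. The two guarantees of the procedure give $\mathbb EV\le0$.

For a random challenge, $I$ is Bernoulli$(\beta)$, and $Y$ is independent of $\mathcal C(X)$. Every label in $[M]$ has probability at least $\beta\mu$. Hence
$$\mathbb P(Y\notin\mathcal C(X))\ge\beta\mu\big(M-\mathbb E|\mathcal C(X)\cap[M]|\big),$$
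and so
$$\mathbb EV\ge M-\frac\alpha{\beta\mu}-\rho\big(1+\beta(M-1)\big)>0.$$

Both this gap and a bound on $|V|$ are independent of $N$. By Hoeffding's inequality, averaging a constant number of repetitions on disjoint blocks distinguishes the two challenges with advantage at least $0.9$. For large $N$, this uses at most $N^c$ tuples. That contradicts Assumption 8. ∎

### A.4 PROOF OF THEOREM 10

Put $M=M_\lambda$, so that $\lambda\ge1/(M+1)$. We may assume $K>M$. We claim that, for every possible label $y$ and every set $\mathcal J$ of $M$ other labels,
$$\sum_{j\in\mathcal J}\langle\theta^*,\phi(x,j)-\phi(x,y)\rangle<0. \tag{5}$$
This is immediate if $y$ has the unique largest logit. Otherwise its softmax probability exceeds $\lambda$, and
$$\sum_{j\in\mathcal J}e^{z_j-z_y}<\frac{1-\lambda}\lambda\le M.$$
Jensen's inequality gives (5).

The left side of (5) is a multiple of $2^{-b}$. Therefore all these inequalities hold on a ball of radius $2^{-B}$ about $\theta^*$, for some $B=O(b+\log(dK))$. Increase $B$ if necessary so that this ball lies within distance $2^B$ of the origin.

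Run the central-cut ellipsoid method, drawing $n$ fresh examples in each round. If every observed label is among the top $M$ at the current center, stop. Otherwise, some observed $y$ has $M$ other labels with logits at least as large. The center then violates (5), which supplies a cut. The small ball is never cut, so the method stops within $T'=O(d^2B)$ rounds.

Except with probability $T'e^{-\alpha n/2}$, the final top-$M$ set has miscoverage at most $\alpha/2$. Calibrate it with the score $\mathbb I\{y\text{ is outside the top }M\}$. This gives marginal coverage at least $1-\alpha$. For $m\ge4/\alpha$, Hoeffding's inequality shows that calibration returns the top-$M$ set except with a further probability $e^{-\alpha^2m/8}$.

Polynomial values of $n$ and $m$ make the total failure probability at most $\varepsilon/K$. The expected size is then at most $M+\varepsilon$.

Supports are nonempty, so every ratio above $M$ is achievable. Theorem 9, with $\beta$ of order $\sqrt\alpha$, gives the matching limit as $\alpha\to0$. ∎
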